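# The Worst-Case Intractability of Softmax Attention in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

HeurFedAMP decides which clients collaborate by taking a softmax of the similarities between their models. It has no convergence guarantee. We show that none is possible in general, and that its fixed points, or equilibria, are hard for any algorithm to find.

For mean estimation with cosine or Euclidean similarity, weak collaboration and a sharp softmax, the iteration can fail to converge from almost every initialization. In the same setting with $m$ clients, finding an equilibrium to accuracy $c/\sqrt{\log m}$ is PPAD-complete, even when the dimension and the inverse temperature are $O(\log m)$. For smooth strongly convex losses with polynomial condition number and inverse temperature, every protocol needs $2^{\Omega(m)}$ bits to reach inverse-polynomial accuracy.

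In contrast, a doubly stochastic normalization of the Euclidean weights reaches its own $\epsilon$-equilibrium in $O(\epsilon^{-2})$ rounds. This holds for all lower semicontinuous losses that are bounded below, when the self-attention weight exceeds $1/2$.

## 1 Introduction

In personalized federated learning, clients with different data distributions train separate models while helping each other. The main difficulty is deciding who should help whom. Huang et al. (2021) let the models decide: the server sends each client an average of the current models, with more weight on those that resemble the client's own.

They gave two versions of this idea. FedAMP uses unnormalized weights, descends a regularized objective, and has a convergence proof. HeurFedAMP normalizes each client's weights by a softmax. It is the version they recommend for deep networks, and it comes without a proof. One might expect this gap to be technical, because the similarity is symmetric and normalization only rescales rows.

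We show that the gap cannot be closed. Suppose that a client changes its model so as to become equally more similar to everyone. Its own softmax is unchanged, but every other client now attends to it more. Influence can therefore flow one way, and one-way influence is enough to build games and circuits.

Our first result is that softmax message passing with strongly convex losses simulates smooth discrete-time dynamical systems on a cube, to any accuracy per step (Theorem 1). It follows that finding an approximate equilibrium takes exponential communication, with polynomially bounded parameters and unlimited local computation (Theorem 2). Both theorems hold for a class of similarities that includes cosine, Euclidean distance and the inner product.

Our second result is that complicated losses are not needed. Let every client estimate a mean under the same squared loss, with weak collaboration and a sharp softmax. Then 28 clients can fail to converge from almost every start (Theorem 3), and finding an equilibrium is PPAD-complete (Theorem 4).

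Finally, we show that row normalization is responsible. The negative results hold for FedAMP's own kernel once its rows are normalized. Normalizing its rows and columns together restores convergence under a mild condition on the self-attention weight (Theorem 5).

These are worst-case results, and we do not optimize their constants. They are compatible with the good performance of HeurFedAMP on benchmarks.

## 2 Related Works

Our results relate to similarity-based aggregation, attention dynamics and equilibrium computation.

Huang et al. (2021) prove that FedAMP finds an $\epsilon$-stationary point in $O(\epsilon^{-4})$ rounds under smoothness and bounded gradients. Chen, Li and Shen (2024) adapt that analysis to attention-based client selection. Such arguments treat aggregation as a gradient step on a regularizer. Aldahdooh, Hamidouche and Déforges (2022) use cosine-based weights in adversarial training and leave convergence open. We know of no earlier divergence or hardness theorem for HeurFedAMP.

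Without local losses, softmax self-attention with identity weights is a gradient flow in a reweighted metric (Geshkovski et al. 2025). Our results show that adding quadratic losses destroys this structure. Sander et al. (2022) observed that Sinkhorn normalization, unlike softmax, makes attention a Wasserstein gradient flow. Section 6 applies their idea to federated learning.

For mean estimation, the iteration is a Friedkin–Johnsen (1990) opinion model with state-dependent weights. Bhawalkar, Gollapudi and Munagala (2013) study such coevolutionary games and show that a nearest-neighbor version can lack pure equilibria. In our instances equilibria exist, and the difficulty is in reaching them.

We reduce from the problems of Babichenko and Rubinstein (2017) and Deligkas et al. (2022). We also borrow three ideas:

- Weakly coupled units near a cusp reduce to a cubic network (Hoppensteadt and Izhikevich 1997).
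- Paths can be kept apart by routing them between codewords (Rubinstein 2016).
- Almost all trajectories avoid unstable fixed points (Lee et al. 2019).

## 3 The Equilibrium Problem

In this section, we define the iteration and the models that it seeks.

There are $m\ge3$ clients. Client $i$ has a loss $F_i$ and a model $w_i\in\mathbb R^d$, and $W=[w_1,\dots,w_m]$. Fix a similarity $S$, an inverse temperature $\sigma>0$, a self-attention weight $s\in[0,1)$ and a proximal parameter $\rho>0$. One round maps $W$ to $T(W)$, where

$$
p_{ij}=\frac{e^{\sigma S(w_i,w_j)}}{\sum_{h\ne i}e^{\sigma S(w_i,w_h)}}\quad(j\neq i),\qquad
u_i=s\,w_i+(1-s)\sum_{j\ne i}p_{ij}w_j, \tag{1}
$$

$$
T_i(W)=\arg\min_w\ F_i(w)+\frac\rho2\|w-u_i\|^2. \tag{2}
$$

HeurFedAMP is the case $S=\cos$, with $s=\xi_{i,i}$ and $\rho=\lambda/\alpha_k$ in the notation of Huang et al. The *Euclidean* similarity $S(w,w')=-\|w-w'\|^2/2$ gives the weights of FedAMP divided by their row sums. We only consider configurations at which $S$ is defined.

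**Definition 1.** $W$ is an *$\epsilon$-equilibrium* if $\|T_i(W)-w_i\|\le\epsilon$ for every $i$.

We keep $\rho$ constant because vanishing steps $\alpha_k$ remove personalization from HeurFedAMP. Its weights satisfy $p_{ij}\ge e^{-2\sigma}/m$, so (1) shrinks the diameter of the models by a fixed factor. If gradients are bounded and $\rho\to\infty$, then (2) moves each model by $o(1)$, and the diameter tends to zero.

## 4 Universality of Softmax Message Passing

In this section, we first give a general way to program the iteration through the losses. We then derive a lower bound for all protocols.

### 4.1 A General Simulation

**Assumption 1.** $S(w,w')=f(\|w\|^2,\|w'\|^2,\langle w,w'\rangle)$ for a fixed function $f$ that is symmetric in its first two arguments, is $C^2$ near $(2,2,1)$, and has a nonzero gradient there.

The cosine, Euclidean and inner-product similarities all satisfy this assumption.

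**Theorem 1.** *Under Assumption 1 there is a constant $C=C(f,s)$ with the following property. Let $n\ge2$, $B\ge1$ and $\delta\in(0,1)$. Let $h_1,\dots,h_n:\mathbb R^n\to[0,1]$ be $C^2$ functions whose gradients and Hessians have norm at most $B$, where $h_i$ does not depend on the $i$-th variable. Put $m=n+1$, $d=m+1$ and $Q=(mB/\delta)^C$.*

*For all $\rho>0$ and $\sigma\ge Q$, there are smooth strongly convex losses of condition number at most $Q$, an affine readout $x(W)=(x_i(w_i))_{i\le n}$, and a compact convex set $\mathcal W$ such that:*

1. *$T(\mathcal W)\subseteq\mathcal W$, and every trajectory enters $\mathcal W$;*
2. *$\|x(T(W))-h(x(W))\|_\infty\le\delta$ for all $W\in\mathcal W$;*
3. *every $1/(\sigma Q)$-equilibrium satisfies $\|x(W)-h(x(W))\|_\infty\le2\delta$.*

*The loss $F_i$ depends on $h$ only through $h_i$. The loss $F_m$ and the readout do not depend on $h$.*

The restriction on $h_i$ costs only a factor of two in the number of clients, since any map $h$ can be run as $(x,x')\mapsto(h(x'),h(x))$. The proof is in Appendix A.

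### 4.2 Communication

Let each client know only its own loss. A protocol may use arbitrary messages, randomness and unlimited computation. It ends with client $i$ holding $w_i$.

**Theorem 2.** *Fix $s$, $\rho$ and a similarity satisfying Assumption 1. There is a constant $C$ and, for every large $m$, a family of instances with $d=m+1$, $\sigma=m^C$ and smooth strongly convex losses of condition number at most $m^C$, with the following properties. Every instance has an exact equilibrium. Every protocol that finds an $m^{-2C}$-equilibrium with probability at least $2/3$ on each instance communicates $2^{\Omega(m)}$ bits in the worst case.*

Theorem 2 needs no complexity assumption. With messages of polynomial length, it forces exponentially many rounds, whatever damping, momentum or server-side computation is used. The proof is in Appendix A.

## 5 Convergence Analysis for Mean Estimation

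In this section, we restrict all clients to the losses

$$F_i(w)=\frac\mu2\|w-y_i\|^2$$

with a common curvature $\mu>0$. Then $T=(1-\theta)\,\mathrm{Id}+\theta M$, where

$$
M_i(W)=(1-\beta)y_i+\beta\sum_{j\ne i}p_{ij}w_j,\qquad
\beta=\frac{\rho(1-s)}{\mu+\rho(1-s)},\qquad
\theta=\frac{1-s}{1-s+\beta s}. \tag{3}
$$

Here $1-s\le\theta\le1$. We call $\beta$ the *collaboration strength*. For any $\rho$ and $s$, every $\beta\in(0,1)$ arises from some $\mu$.

**Theorem 3.** *Let $S$ be cosine or Euclidean. There is an absolute constant $\beta_0>0$ such that the following holds for all $\beta\in(0,\beta_0]$, all $s\in[0,1)$ and all sufficiently large $\sigma$. For a nonempty open set of data $(y_1,\dots,y_{28})\in(\mathbb R^6)^{28}$, the iterates fail to converge from Lebesgue-almost every initialization.*

Thus neither random initialization nor a large self-attention weight ensures convergence. The next theorem concerns all algorithms, including those that are given all the data.

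**Theorem 4.** *Let $S$ be cosine or Euclidean. There is an absolute constant $\beta_0>0$ such that, for all rational $\beta\in(0,\beta_0]$ and $s\in[0,1)$, there are constants $C,\epsilon_0>0$ for which the following problem is PPAD-complete.*

*Given rational $y_1,\dots,y_m\in\{1\}\times\mathbb R^{d-1}$ with $\|y_i\|\le2$ and $d\le C\log m$, find an $(\epsilon_0/\sqrt\sigma)$-equilibrium for $\sigma=\lceil C\log m\rceil$.*

The problem is therefore as hard as computing a Nash equilibrium. The width of the attention kernel is $1/\sqrt\sigma$, so the requested accuracy is a constant fraction of that width. Appendix B gives the construction behind both theorems, and Appendix C completes their proofs.

## 6 Balanced Attention: A Normalization That Converges

In this section, we keep every client's total attention equal to one and also make attention reciprocal.

Let $\mathcal B$ be the set of symmetric stochastic $m\times m$ matrices with zero diagonal, and define

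$$
\mathcal A(W)=\min_{P\in\mathcal B}\ \sum_{i\ne j}\Big(\frac14p_{ij}\|w_i-w_j\|^2+\frac1{2\sigma}p_{ij}\log\big((m-1)p_{ij}\big)\Big)\ \ge0. \tag{4}
$$

The minimizer is unique and positive off the diagonal. By the Lagrange conditions, it is the Sinkhorn scaling $p_{ij}=a_ia_je^{-\sigma\|w_i-w_j\|^2/2}$. *Balanced attention* uses these weights in (1) and takes any minimizer in (2). Its equilibria generally differ from those of softmax. Put

$$\mathcal G(W)=\sum_iF_i(w_i)+\rho(1-s)\mathcal A(W).$$

**Theorem 5.** *Let the losses be lower semicontinuous, bounded below and finite at $W^0$. Put $\omega=s$ if they are all convex and $\omega=s-1/2$ otherwise, and assume $\omega>0$. Let $\Delta=\mathcal G(W^0)-\sum_i\inf F_i$. The iterates of balanced attention satisfy*

$$\sum_{k\ge1}\|W^k-W^{k-1}\|_F^2\le\frac{\Delta}{\rho\omega}.$$

*Hence they reach an $\epsilon$-equilibrium of the balanced iteration within $1+\Delta/(\rho\omega\epsilon^2)$ rounds. If the losses are also real analytic and coercive, the iterates converge to a stationary point of $\mathcal G$.*

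With a common initial model, $\mathcal A(W^0)=0$ and the bound does not depend on $\sigma$. For $s>0$, balanced attention converges from every initialization on the instances of Theorem 3. The next statement explains why this normalization is the natural one.

**Proposition 1.** *Let $d\ge m$. Let $P(W)$ be a stochastic matrix with zero diagonal that is continuous in $W$ and unchanged when all models are rotated together. If $w_i-\sum_jp_{ij}w_j=\nabla_iE(W)$ for all $i$ and $W$ and some $C^1$ function $E$, then $P(W)$ is symmetric. If in addition $p_{ij}=a_ia'_je^{-\sigma\|w_i-w_j\|^2/2}$ for $j\neq i$, with positive factors that may depend on $W$, then $P$ is balanced attention.*

Both proofs are in Appendix D.

## 7 Conclusions

The convergence theory of FedAMP does not extend to HeurFedAMP. Row normalization lets similarity-based aggregation encode games, which makes its equilibria hard to find in both computation and communication. Balanced attention keeps a fixed attention budget for each client and avoids this difficulty. We leave open whether Theorems 3 and 4 hold for every $\beta\in(0,1)$, and which distributions of client data make softmax attention converge.

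## Appendix A. Proofs of Theorems 1 and 2

### Proof of Theorem 1

Constants in this proof depend only on $f$ and $s$. Put $\iota=c\delta/(mB)$ for a small constant $c$.

**Geometry.** Let $e_0,\dots,e_m$ be the standard basis and put $\bar w_i=e_0+e_i$. For $j\ne i$, the gradient of $S$ in its first argument is

$$\nabla_1S(\bar w_i,\bar w_j)=2f_1\bar w_i+f_3\bar w_j,$$

where $f_1,f_3$ are partial derivatives at $(2,2,1)$. They are not both zero, because $f_1=f_2$. So the $e_i$-component or the $e_0$-component of this gradient is nonzero. Choose $\nu_i\in\{e_i,e_0\}$ and a constant $\kappa$ such that

$$\kappa\,\langle\nabla_1S(\bar w_i,\bar w_j),\nu_i\rangle=1\qquad\text{for all }j\ne i. \tag{5}$$

Write $g_i=\sigma(w_i-\bar w_i)$ and define the readout by $x_i=\langle g_i,\nu_i\rangle/\kappa$.

**Losses.** Let $\ell:\mathbb R\to\mathbb R$ be a $C^2$ function that equals $\log$ on $[1/(4m),\infty)$, with $\ell'=O(m)$ and $\ell''=O(m^2)$. Put $\varphi_m=0$ and, for $i\le n$,

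$$\varphi_i(v)=h_i\big((\ell(v_j)-\ell(v_m))_{j\le n,\ j\ne i}\big).$$

These functions take values in $[0,1]$ and are constant along $\nu_i$. Their gradients and Hessians have norm at most some $B'=m^{O(1)}B$, with $B'\ge1$. With $\chi=\iota/(4|\kappa|B')$ and $A=2+8\kappa^2B'^2/\iota$, define

$$\psi_i(v)=\frac\iota2\|v\|^2+\frac A2\langle v,\nu_i\rangle^2+\kappa\chi\sin\!\Big(\frac{\langle v,\nu_i\rangle}{\chi}\Big)\varphi_i(v).$$

In a direction $t\nu_i+z$ with $z\perp\nu_i$, the second derivative of the last term has absolute value at most

$$|\kappa|\big(t^2/\chi+2B'|t|\,\|z\|+\chi B'\|z\|^2\big)\le\frac\iota2\|z\|^2+At^2.$$

Hence $\frac\iota2I\preceq\nabla^2\psi_i\preceq3AI$. Moreover,

$$\nabla\psi_i(v)=\iota v+\kappa\varphi_i(v)\nu_i\qquad\text{whenever }v\perp\nu_i. \tag{6}$$

Let $\Gamma_0=2(|\kappa|+3)$. Take $C$ large enough that $Q\ge12A/\iota$ and $3A/(Q(1-s))\le\iota/\Gamma_0$. Define

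$$R_i(u)=\bar w_i+\frac1\sigma\nabla\psi_i\Big(\frac{u-s\bar w_i}{1-s}-e_0\Big).$$

This is the gradient of a function whose Hessian eigenvalues lie between $\iota/(2\sigma(1-s))$ and $3A/(\sigma(1-s))\le1/2$. Its inverse is the gradient of the convex conjugate, so we may define $F_i$ by

$$\nabla F_i(w)=\rho\big(R_i^{-1}(w)-w\big).$$

Then $F_i$ is smooth and strongly convex, its condition number is at most $12A/\iota$, and (2) becomes $T_i(W)=R_i(u_i)$.

**Localization.** Let $\Gamma=\max_i\|g_i\|$ and $p_i=\sum_{j\ne i}p_{ij}e_j$. The argument of $\nabla\psi_i$ in $R_i(u_i)$ is within $\Gamma/(\sigma(1-s))$ of $p_i$, and $p_i\perp\nu_i$. Denote values after one round by a superscript $+$. For every $W$, (6) gives

$$\|g_i^+-\kappa\varphi_i(p_i)\nu_i\|\le\iota(1+\Gamma/\Gamma_0). \tag{7}$$

In particular $\Gamma^+\le|\kappa|+1+\Gamma/6$. So $\Gamma\le\Gamma_0$ holds eventually on every trajectory, and it holds at every $(\iota/\sigma)$-equilibrium.

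Let $\mathcal W$ consist of the configurations in which $\|g_m\|\le3\iota$ and each other $g_i$ is within $3\iota$ of the segment from $0$ to $\kappa\nu_i$. On $\mathcal W$ we have $\Gamma\le\Gamma_0$. Whenever $\Gamma\le\Gamma_0$, the right side of (7) is at most $2\iota$. This proves part 1. It also shows that every $(\iota/\sigma)$-equilibrium lies in $\mathcal W$.

**Simulation.** On $\mathcal W$, Taylor's theorem and (5) give

$$\sigma S(w_i,w_j)=\sigma f(2,2,1)+x_i+x_j+O(\iota).$$

The term $x_i$ cancels in the softmax of client $i$, and $x_m=O(\iota)$. Therefore $p_{ij}\ge1/(4m)$, and $\log(p_{ij}/p_{im})=x_j+O(\iota)$ for $i\le n$. By (7),

$$x_i^+=\varphi_i(p_i)+O(\iota)=h_i(x)+O(mB\iota).$$

This proves part 2 when $c$ is small. A $1/(\sigma Q)$-equilibrium is an $(\iota/\sigma)$-equilibrium, so it lies in $\mathcal W$ and has $|x_i^+-x_i|=O(\iota)$. This proves part 3. ∎

### Proof of Theorem 2

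We use the following theorem of Babichenko and Rubinstein (2017). Consider $n$-player games with two actions per player and payoffs in $[0,1]$, where each player knows only its own payoff function. For some constant $\epsilon_1>0$, the randomized communication complexity of finding an $\epsilon_1$-Nash equilibrium is $2^{\Omega(n)}$.

Given such a game, let $D_i(z)$ be player $i$'s expected gain from playing action 1 instead of action 0 against the mixed profile $z$. It is multilinear and does not depend on $z_i$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put

$$h_i(x)=\zeta\Big(\frac12+\frac2{\epsilon_1}D_i\big(\zeta(x_1),\dots,\zeta(x_n)\big)\Big).$$

Theorem 1 applies with $B=O(n)$ and $\delta=1/6$, and player $i$ can build $F_i$ alone. Choose $C$ with $m^C\ge Q$. Brouwer's theorem on $\mathcal W$ gives an exact equilibrium.

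An $m^{-2C}$-equilibrium yields $\|x-h(x)\|_\infty\le1/3$. Let $z_i=\zeta(x_i)$. If $D_i(z)>\epsilon_1/2$, then $h_i(x)=1$, so $x_i\ge2/3$ and $z_i=1$. Likewise $D_i(z)<-\epsilon_1/2$ forces $z_i=0$. Thus $z$ is an $(\epsilon_1/2)$-Nash equilibrium. If each player announces $z_i$ to $O(\log n)$ bits, the result is an $\epsilon_1$-Nash equilibrium. The server and client $m$ have no input, so any player can simulate them. The lower bound follows. ∎

## Appendix B. Cubic Networks from Mean Estimation

A *cubic network* is a directed graph with in-degrees and out-degrees at most two, no loops, and no two edges on the same pair of nodes. Each edge $j\to i$ has a sign $J_{ij}\in\{\pm1\}$, and $J_{ij}=0$ otherwise. Each node has a bias $c_i\in\{0,\pm\frac12,-1\}$. A vector $q$ is a *$\tau$-solution* if

$$\Big|q_i^3-c_i-\sum_jJ_{ij}q_j\Big|\le\tau\qquad\text{for all }i.$$

A *layout* is an injection $\pi$ of the nodes into $\{0,1\}^D$ with two properties. Two nodes are adjacent exactly when their Hamming distance is one. At most $C_05^t$ nodes lie within Hamming distance $t$ of any node, where $C_0$ is the absolute constant supplied by Lemma 2.

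**Lemma 1.** *Let $S$ be cosine or Euclidean. For every $\tau>0$ there is $\beta_0>0$ such that, for all $\beta\in(0,\beta_0]$ and $s\in[0,1)$, there are $C_1,\epsilon_0>0$ with the following property. Take a cubic network with $N$ nodes and a layout in $\{0,1\}^D$, and let $\sigma\ge C_1D$. There is a mean estimation instance with $7N$ clients in dimension $D+4$, and an affine map that sends each of its $(\epsilon_0/\sqrt\sigma)$-equilibria to a $\tau$-solution.*

*Proof.* We first choose a small $\eta>0$ depending on $\tau$, and then $\beta_0$ depending on $\eta$. All estimates are uniform over networks.

**Step 1: the instance.** We assign each client a position $\bar y_i$ in $\mathbb R^D\oplus\mathrm{span}(n_0,n_1,n_2)$, where the $n_k$ are orthonormal. Its data point is

$$y_i=\big(1,\ \bar y_i/\sqrt{\beta\sigma}\big).$$

Node $i$ has one *sensor* client at $\bar y_i=10\pi(i)$. For adjacent nodes, written $i\sim j$, put $e_{ij}=\bar y_j-\bar y_i$. For fixed $i$ these vectors are orthogonal and have length 10.

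Let $\gamma=1/16$. For each edge $j\to i$, set $a_{ij}=0$ and choose $a_{ji}\in[-1,1]$ with

$$-\gamma a_{ji}e^{\gamma a_{ji}}=J_{ij}/27.$$

Let $f_i$ be the unit vector obtained by adding a positive multiple of $n_0$ to $\sum_{j\sim i}a_{ij}e_{ij}/100$. Then $\langle f_i,e_{ij}\rangle=a_{ij}$. Define

$$\Lambda_i(x)=\sum_{j\sim i}\frac{e^{a_{ij}(\gamma+x_i)+a_{ji}(\gamma+x_j)}\,(a_{ij}-\gamma-\tanh x_i)}{e^{\gamma x_i}\cosh x_i}.$$

For $j\sim i$ we have $\partial_j\Lambda_i(0)=a_{ji}(a_{ij}-\gamma)e^{\gamma(a_{ij}+a_{ji})}$. Hence

$$\partial_j\Lambda_i(0)=J_{ij}/27\qquad\text{for all }j\ne i. \tag{8}$$

This identity will make every link act in one direction only. Next put

$$\ell_i=1-\tfrac\eta2\partial_i\Lambda_i(0),\qquad b_i=-\eta\Lambda_i(0)+\frac{\eta^{3/2}c_i}{81},\qquad g_i^\circ=\gamma f_i+\sqrt{100-(\gamma+\ell_i)^2}\;n_2,$$

$$r_i^0=g_i^\circ+\ell_if_i,\qquad r_i^\pm=g_i^\circ-\ell_if_i\pm\tfrac12\sqrt{\ell_i}\;n_1.$$

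All three vectors $r_i^k$ have length 10, because $4\gamma\ell_i=\ell_i/4$. Give them the masses

$$\omega_i^0=\frac{e^{b_i-\langle r_i^0,g_i^\circ\rangle}}{2\eta},\qquad\omega_i^\pm=\frac{e^{-b_i-\langle r_i^\pm,g_i^\circ\rangle}}{4\eta}.$$

For each $k\in\{0,+,-\}$, place two identical *landmark* clients at $\bar y_i+r_i^k$. Then shift both along $n_2$, by $O_\eta(\beta)$, so that their squared distance to $\bar y_i$ is $100-2\beta\log(\omega_i^k/2)$.

The projection of $r_i^k$ onto $\mathbb R^D$ has length below $0.2$, and its $n_2$-component exceeds $9.9$. For small $\eta$ and $\beta$, the positions therefore satisfy the following.

- **(G1)** A landmark coincides with its twin and is at distance at least $0.9$ from every other client.
- **(G2)** A sensor is at distance $10+O_\eta(\beta)$ from its six landmarks and its adjacent sensors, and at least 13 from every other client.
- **(G3)** At most $O(e^{t^2})$ clients lie within distance $t$ of any client.

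**Step 2: the limit of weak collaboration.** Let $\epsilon_0=(1-s)\beta^2$, and let $W$ be an $(\epsilon_0/\sqrt\sigma)$-equilibrium. By (3), $\|M_i(W)-w_i\|\le\beta^2/\sqrt\sigma$. Write

$$w_i=(t_i,\ z_i/\sqrt\sigma),\qquad z_i=(\bar y_i+\beta g_i)/\sqrt\beta.$$

Taking maxima over clients in (3) gives $|t_i-1|\le2\beta^2/\sqrt\sigma$ and $\|z_i\|=O(\sqrt{D/\beta})$. The last $D+3$ coordinates of (3) give

$$g_i=\sum_{j\ne i}p_{ij}(\bar y_j-\bar y_i+\beta g_j)+O(\beta^{3/2}). \tag{9}$$

For both similarities, $p_{ij}$ is proportional to $e^{-\delta_{ij}^2/2}$, where

$$\big|\delta_{ij}-\|z_i-z_j\|\big|\le\beta^2(1+\|z_i-z_j\|) \tag{10}$$

after replacing $\epsilon_0$ by $\epsilon_0/4$. In the Euclidean case $\delta_{ij}=\sqrt\sigma\|w_i-w_j\|$, and (10) is immediate. In the cosine case $\delta_{ij}$ is $\sqrt\sigma$ times the distance between the normalized models. All models lie within $O(\sqrt{D/(\beta\sigma)})$ of $(1,0)$. At that point, the derivative of $w\mapsto w/\|w\|$ is the projection that drops the first coordinate. So (10) holds when $C_1$ is large.

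We now bound $\Gamma=\max_i\|g_i\|$. Put $d_{ij}=\|\bar y_i-\bar y_j\|$. Every client $i$ has some $j\ne i$ with $d_{ij}\le11$, and for this $j$ we have $\sqrt\beta\,\delta_{ij}\le12+3\beta\Gamma$. On the other hand, $d_{ij}\ge50+20\beta\Gamma$ implies $\sqrt\beta\,\delta_{ij}\ge0.85\,d_{ij}$, and hence $p_{ij}\le e^{-d_{ij}^2/(4\beta)}$. By (G3), such distant clients contribute at most 1 to $\sum_jp_{ij}d_{ij}$ when $\beta$ is small. Then (9) gives $\Gamma\le52+21\beta\Gamma$, so $\Gamma\le60$.

It follows that

$$-\frac{\delta_{ij}^2}2=-\frac{d_{ij}^2}{2\beta}+\langle\bar y_j-\bar y_i,\ g_i-g_j\rangle+O\big(\beta(1+d_{ij}^2)\big). \tag{11}$$

Let $\beta\to0$ with $\eta$ fixed. By (G1)–(G3), only the twin of a landmark survives in its sum (9), so its $g$ is $o(1)$. For a sensor, only its landmarks and adjacent sensors survive. Thus the sensors satisfy $g_i=\Phi_i(g)+o(1)$, where $\Phi_i(g)$ is the weighted mean of

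- the vectors $r_i^k$, with weights $\omega_i^ke^{\langle r_i^k,g_i\rangle}$, and
- the vectors $e_{ij}$ for $j\sim i$, with weights $K_{ij}=e^{\langle e_{ij},g_i-g_j\rangle}$.

Choose $\beta_0$ so that $\|g_i-\Phi_i(g)\|\le\eta^2$ for all sensors.

**Step 3: the cubic equations.** From now on, the constants in $O(\cdot)$ are absolute. Let $\Omega_i/\eta$ be the total weight of the three vectors $r_i^k$, and let $L_i$ be their weighted mean. Since $g$ is bounded, $\Omega_i$ is bounded above and below, and

$$\Phi_i=L_i+\eta N_i,\qquad N_i=\frac{\sum_{j\sim i}K_{ij}(e_{ij}-L_i)}{\Omega_i+\eta\sum_{j\sim i}K_{ij}}=O(1). \tag{12}$$

Only $r_i^\pm$ have a component along $n_1$, which gives $|\langle\Phi_i,n_1\rangle|\le\frac{\ell_i}4|\langle g_i,n_1\rangle|$. Hence $\langle g_i,n_1\rangle=O(\eta^2)$. With $x_i=\langle f_i,g_i\rangle-\gamma$, the choice of masses then gives

$$L_i=g_i^\circ+\ell_i\tanh(\ell_ix_i+b_i)\,f_i+O(\eta^2).$$

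By (12), $g_i=g_i^\circ+x_if_i+O(\eta)$.

If we set $\eta=0$, $\ell_j=1$, $b_j=0$ and $g_j=g_j^\circ+x_jf_j$ for all $j$, then $\Omega_i=e^{\gamma x_i}\cosh x_i$ and $\langle f_i,N_i\rangle=\Lambda_i(x)$. The actual values differ from these by $O(\eta)$. So the $f_i$-component of (12) yields

$$x_i=\ell_i\tanh(\ell_ix_i+b_i)+\eta\Lambda_i(x)+O(\eta^2). \tag{13}$$

In particular $x_i-\tanh x_i=O(\eta)$, so $X=\max_i|x_i|=O(\eta^{1/3})$. Now expand

$$\ell_i\tanh(\ell_ix_i+b_i)=x_i-\frac{x_i^3}3+b_i+2(\ell_i-1)x_i+O(X^5+\eta X^2+\eta^2).$$

The choices of $b_i$ and $\ell_i$ cancel the constant term and the $x_i$-term of $\eta\Lambda_i(x)$. By (8), equation (13) becomes

$$\frac{x_i^3}3=\frac{\eta^{3/2}c_i}{81}+\frac\eta{27}\sum_jJ_{ij}x_j+O(X^5+\eta X^2+\eta^2).$$

At an index attaining $X$, this forces $X=O(\sqrt\eta)$, so the error is $O(\eta^2)$. Therefore $q=3x/\sqrt\eta$ is an $O(\sqrt\eta)$-solution. Taking $\eta$ small proves the lemma. ∎

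## Appendix C. Proofs of Theorems 3 and 4

### Proof of Theorem 3

Apply the construction of Lemma 1 to a directed four-cycle, laid out on $\{0,1\}^2$, with zero biases and exactly one negative sign. It has 28 clients in $\mathbb R^6$. The characteristic polynomial of $J$ is $t^4+1$.

**Every fixed point is unstable.** An exact solution of the network satisfies $q_1^{81}=-q_1$, so it is zero. By Step 3 and compactness, every fixed point of $\Phi$ has $x=o(\sqrt\eta)$ as $\eta\to0$. It also has $\langle g_i,n_1\rangle=0$.

The Jacobian of $L_i$ is the covariance of the vectors $r_i^k$ under their normalized weights. At a fixed point it equals

$$\ell_i^2\,\mathrm{sech}^2(\ell_ix_i+b_i)\,f_if_i^\top+v_i\,n_1n_1^\top,\qquad0\le v_i\le\ell_i/4.$$

The first coefficient is $1-\eta\,\partial_i\Lambda_i(0)+o(\eta)$. Also, the derivative of $\langle f_i,N_i\rangle$ with respect to $g_j$ in the direction $f_j$ tends to $\partial_j\Lambda_i(0)$. Split the sensor variables into the four coordinates $x_i$ and their orthogonal complement. By (8) and (12),

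$$D\Phi=\begin{pmatrix}I+\eta J/27+o(\eta)&O(\eta)\\O(\eta)&R\end{pmatrix},\qquad\|R\|\le\frac12.$$

Taking the Schur complement shows that $D\Phi$ has an eigenvalue $1+\eta e^{\mathrm i\pi/4}/27+o(\eta)$. Fix $\eta$ so small that every fixed point of $\Phi$ has an eigenvalue with real part above one.

All fixed points of $M$ lie in the invariant affine space where the first coordinates equal one. In the Euclidean case, they have $\|g_i\|\le60$. On this space the weights are given exactly by (11), with error term $-\beta\|g_i-g_j\|^2/2$. So, as $\beta\to0$, the map $M$ in the coordinates $g$ converges in $C^1$ on compact sets. The limit has zero landmark components, and its sensor components equal $\Phi$ when the landmark variables vanish. By compactness, for small $\beta$ every fixed point of $M$ has an eigenvalue with real part above one.

For fixed $\beta$, the cosine map converges to the Euclidean map in the same sense as $\sigma\to\infty$, so the conclusion transfers. Fixed points always lie in the convex hull of the data, so the conclusion also survives small perturbations of the data. Finally, $DT=(1-\theta)I+\theta DM$ has an eigenvalue of modulus above one at every fixed point.

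**Almost no trajectory converges.** The distance from the iterates to the convex hull of the data tends to zero, and this hull avoids the origin. So the limit of a convergent trajectory is a fixed point.

At a fixed point, let $E_u$ be the invariant subspace of $DT$ for the eigenvalues of modulus above one, and let $E_c$ be the complementary invariant subspace. Use norms adapted to this splitting, and consider the difference $\Delta$ of two trajectories that stay in a small closed ball around the point. The condition $\|\Delta_u\|\ge\|\Delta_c\|$ is preserved, and under it $\|\Delta_u\|$ grows geometrically. So the closed set of points whose trajectories never leave the ball meets each translate of $E_u$ at most once. By Fubini's theorem it is null.

The interiors of finitely many such balls cover the fixed points. It remains to show that preimages of null sets under $T$ are null. The map $T$ is analytic on a connected open set of full measure, so it suffices that $\det DT$ is not identically zero. The matrix $DT$ is a positive multiple of the Jacobian of $W\mapsto(u_i)_i$.

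When all models coincide, that Jacobian has eigenvalues $1$ and $s-(1-s)/27$, which are nonzero unless $s=1/28$. If $s=1/28$, use 14 coincident pairs of models in distinct directions. As $\sigma\to\infty$, the eigenvalues there tend to $1$ and $2s-1$, which are nonzero. ∎

### Proof of Theorem 4

We first show that layouts exist.

**Lemma 2.** *Let a cubic network have $N$ nodes, none isolated. In polynomial time one can subdivide its edges and find a layout of the resulting graph with $D=O(\log N)$.*

*Proof.* Let $\Delta=\lceil\log_2N\rceil+2$. The greedy Gilbert–Varshamov construction gives codewords $E(v)$ of length $O(\Delta)$ at pairwise distance at least $\Delta$. Map each node $v$ to six blocks, all equal to $E(v)$.

At each node, give the outgoing edges distinct *ports* in $\{1,2\}$ and the incoming edges distinct ports in $\{3,4\}$. Replace an edge $u\to v$ by a path that changes the blocks from $E(u)$ to $E(v)$, one differing bit at a time. It treats the blocks in this order: the port at $u$, block 5, the two remaining blocks among $1,\dots,4$, block 6, and the port at $v$. At any point of the path, at most one block is neither $E(u)$ nor $E(v)$.

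We claim that any two points at Hamming distance $t<\Delta$ are joined by a walk of length $t$. This is clear for points on the same path. Points on paths with no common endpoint hold different codewords in some block, so they are at distance at least $\Delta$.

Now let $P$ and $P'$ lie on paths that join $u$ to $v$ and $v'$, both traversed from $u$. Their first blocks are different ports. If neither point has completed its first block, their distance is the length of the walk through $u$. Otherwise, say that $P$ has completed its first block. If this block of $P'$ is $E(u)$ or $E(v')$, the distance is at least $\Delta$. If not, $P'$ is in the middle of that block, and so it has already completed two others. One of these two is $E(u)$ or $E(v)$ in $P$, and the distance is again at least $\Delta$.

The claim gives injectivity and the adjacency property. It also bounds the number of nodes within distance $t<\Delta$ by $5^t$. For $t\ge\Delta$, the total number of nodes is $O(N\Delta)=O(5^t)$. ∎

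**Membership.** The map $T$ sends the product of $m$ copies of the bounding box of the data into itself. The first coordinate is one on this box, so $T$ has a polynomial Lipschitz constant and can be evaluated to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis 2010).

**Hardness.** Deligkas et al. (2022) prove that the following problem, Pure-Circuit, is PPAD-complete. Each variable is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ that satisfy two kinds of gates.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Create one node for each variable. A *copy node* has one incoming edge, of sign $+1$, and zero bias. Using trees of copy nodes, route each variable to the outputs of the gates that read it, through at least three copies. Write $u'$ for the last copy of $u$ on such a route. Impose

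$$q_w^3=-q_{u'}-q_{v'}-1\quad\text{for NOR with inputs }u,v\text{ and output }w,$$

$$q_v^3=q_{u'}+\tfrac12,\qquad q_w^3=q_{u'}-\tfrac12\quad\text{for PURIFY with input }u\text{ and outputs }v,w.$$

The two PURIFY equations use the same node $u'$. Apply Lemma 2, making the new nodes copies and keeping each sign on the last edge of its path. This only lengthens the routes.

Let $q$ be a $10^{-3}$-solution. Its largest absolute entry $X$ satisfies $X^3\le2X+1.001$, so $X\le2$. Three or more approximate cube roots then give $|q_{u'}|\le1.05$. They also give $q_{u'}\ge0.95$ if $q_u\ge1/2$, and $q_{u'}\le-0.95$ if $q_u\le-1/2$.

Assign $u$ the value 1 if $q_u\ge1/2$, the value 0 if $q_u\le-1/2$, and $\bot$ otherwise. In a NOR equation, the right side is at least $0.9$ if both inputs are 0, and at most $-0.9$ if one input is 1. In a PURIFY pair, some right side has absolute value at least $1/2$. If the input is in $\{0,1\}$, both have the sign of $q_u$ and absolute value at least $0.45$. So every gate is satisfied.

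Finally, apply Lemma 1 with $\tau=10^{-4}$, which leaves room to round $q$. We have $D=O(\log m)$, so a large $C$ ensures $d\le C\log m$, $\sigma\ge C_1D$ and $\|y_i\|\le2$. There are finitely many types of node, so the data can be computed to accuracy $\epsilon_0/(2\sqrt\sigma)$ in polynomial time. This rounding changes each $T_i$ by at most the same amount, and halving $\epsilon_0$ absorbs it. ∎

## Appendix D. Proofs of Theorem 5 and Proposition 1

### Proof of Theorem 5

Let $P$ attain (4) at $W=W^{k-1}$, and put $Z=W^k-W$. The quadratic part of (4) is $\frac12\mathrm{tr}(W(I-P)W^\top)$, and $I-P\preceq2I$. Using the same $P$ at $W^k$ gives

$$\mathcal A(W^k)\le\mathcal A(W)+\langle W(I-P),Z\rangle+\|Z\|_F^2.$$

The cloud models $U=[u_1,\dots,u_m]$ satisfy $W-U=(1-s)W(I-P)$. Comparing the minimizer in (2) with $w_i$ gives

$$\sum_i\big(F_i(w_i^k)-F_i(w_i)\big)\le-\rho(1-s)\langle W(I-P),Z\rangle-\frac\rho2\|Z\|_F^2.$$

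For convex losses, strong convexity of (2) improves the last term to $-\rho\|Z\|_F^2$. In both cases,

$$\mathcal G(W^k)\le\mathcal G(W^{k-1})-\rho\omega\|Z\|_F^2. \tag{14}$$

Summing over $k$ and using $\mathcal A\ge0$ proves the bound.

By the implicit function theorem, $\mathcal A$ is analytic, with $\nabla\mathcal A(W)=W(I-P)$. For analytic coercive losses, (14) keeps the iterates bounded. Optimality in (2) gives

$$\nabla\mathcal G(W^k)=-\rho Z+\rho(1-s)\big(\nabla\mathcal A(W^k)-\nabla\mathcal A(W^{k-1})\big)=O(\|Z\|_F).$$

For an analytic objective, a bounded sequence that satisfies this estimate and (14) converges to a stationary point (Attouch, Bolte and Svaiter 2013). ∎

### Proof of Proposition 1

Let $A$ be a skew-symmetric matrix. By rotation invariance of the weights,

$$\frac d{dt}E(e^{tA}W)=-\sum_{i,j}p_{ij}(W)\langle w_j,Aw_i\rangle$$

for every $t$. The function $E$ is bounded on this bounded orbit, so the constant on the right is zero. As $A$ is arbitrary, $WPW^\top$ is symmetric. Hence $P$ is symmetric whenever the models are linearly independent, and by continuity it is always symmetric.

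If $p_{ij}=a_ia'_je^{-\sigma\|w_i-w_j\|^2/2}$, symmetry makes $a'$ proportional to $a$. Then $P$ satisfies the Lagrange conditions of the strictly convex problem (4), so it is the minimizer. ∎

## References

- Aldahdooh, A.; Hamidouche, W.; and Déforges, O. 2022. Federated adversarial training with transformers. arXiv:2206.02131.
- Attouch, H.; Bolte, J.; and Svaiter, B. F. 2013. Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming* 137.
- Babichenko, Y.; and Rubinstein, A. 2017. Communication complexity of approximate Nash equilibria. *STOC*.
- Bhawalkar, K.; Gollapudi, S.; and Munagala, K. 2013. Coevolutionary opinion formation games. *STOC*.
- Chen, Z.; Li, J.; and Shen, C. 2024. Personalized federated learning with attention-based client selection. arXiv:2312.15148.
- Deligkas, A.; Fearnley, J.; Hollender, A.; and Melissourgos, T. 2022. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*.
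- Etessami, K.; and Yannakakis, M. 2010. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39.
- Friedkin, N. E.; and Johnsen, E. C. 1990. Social influence and opinions. *Journal of Mathematical Sociology* 15.
- Geshkovski, B.; Letrouit, C.; Polyanskiy, Y.; and Rigollet, P. 2025. A mathematical perspective on transformers. *Bulletin of the AMS* 62.
- Hoppensteadt, F. C.; and Izhikevich, E. M. 1997. *Weakly Connected Neural Networks*. Springer.
- Huang, Y.; Chu, L.; Zhou, Z.; Wang, L.; Liu, J.; Pei, J.; and Zhang, Y. 2021. Personalized cross-silo federated learning on non-IID data. *AAAI*. arXiv:2007.03797.
- Lee, J. D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M. I.; and Recht, B. 2019. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176.
- Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
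- Sander, M. E.; Ablin, P.; Blondel, M.; and Peyré, G. 2022. Sinkformers: Transformers with doubly stochastic attention. *AISTATS*.
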